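# Covert Bayesian Quickest Change Detection with an Unknown Post-Change Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covert Bayesian quickest change detection when the adversary knows the post-change channel and the prober does not. The alphabets are finite, the prior is geometric, the pre-change channel is known, and the post-change channel lies in a smooth, identifiable parametric family with positive marginals. To improve on idling at first order, the prober must use a mixture of actions that mimics the innocent action, and she must learn this mixture while using it. We show that a linear matrix inequality decides whether such learning can stay hidden. For independent receiver noises, it requires the probes to produce at least as much Fisher information as the mixture carries.

As the false-alarm probability $\alpha$ and the adversary's relative entropy vanish, the optimal average delay is $(1+o(1))|\ln\alpha|/(d+R)$. Here $d$ is the prior exponent and $R$ is the value of an explicit semidefinite program. The formula holds at every interior parameter satisfying a nondegeneracy condition, and one policy attains it at all such parameters. In an example, the delay coefficient jumps about elevenfold at a Fisher information threshold. When every parameter is nondegenerate, the same inequality gives the covert capacity of an unknown channel with generalized feedback and unlimited secret key.

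## I. Introduction

Covertness usually imposes a square-root law: over $n$ slots, only $O(\sqrt n)$ departures from innocent behavior can be hidden. This holds in communication [2]–[4], sensing [5], [6] and control [7]. The standard exception arises when a mixture of active inputs induces exactly the innocent distribution at the adversary. A positive fraction of the slots can then be used [4]. The exception appears fragile, because the correct mixture depends on the exact channel.

Lo and Bloch [1] introduced covert Bayesian quickest change detection, in which Alice probes a channel to detect a change while hiding her probes from Eve. They consider one active action and a surrogate for Eve's relative entropy, the expected covertness budget (ECB). They show that probing improves the idle delay $|\ln\alpha|/d$ by a term of order $\sqrt{|\ln\alpha|}$. All channel statistics are known in their model, and they leave the removal of this assumption open.

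We take up that problem for an unknown post-change channel and an arbitrary finite action set. Without covertness, an unknown post-change parameter costs nothing at first order in the standard formulations [8]–[10]. With covertness, we find that it can cost nothing, part of the first-order benefit of probing, or all of it.

Channel uncertainty has been studied in other covert problems. The works [11], [12] treat compound MIMO channels through worst-case design, and [13] estimates an unknown channel within the square-root regime. Covertness for sources with unknown distributions is the subject of [14]. Learning before a stealthy attack is studied in [15], and the detectability caused by estimation errors during navigation in [16]. In [17], the covert party causes the change rather than detecting it. To our knowledge, none of this literature determines when a mimicking mixture can be learned and used with vanishing relative entropy.

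Our result can be understood as follows. After $n$ probes, Alice knows the parameter to accuracy $n^{-1/2}$, which is also the accuracy at which Eve notices a wrong mixture. The estimation error therefore inflates the variance of Eve's statistics by a constant factor. However, Alice knows part of the randomness in Eve's observations: her own random actions, and whatever her observations reveal about Eve's noise. She can suppress this part by feedback and let the estimation error take its place. She succeeds when the variance she can remove is at least the variance that the Cramér–Rao bound forces her to add.

We make three contributions, under the assumptions of Sec. III.

First, we prove a converse for all causal randomized policies with vanishing relative entropy. At an interior parameter, their limiting action frequencies satisfy a linear matrix inequality. The proof combines the information bound of [1] with a Chapman–Robbins argument [18].

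Second, we construct a policy that matches this converse at every nondegenerate parameter. It runs a dithered stochastic approximation [19] whose error stays nearly independent of Eve's past observations. We analyze it by time reversal, an idea borrowed from Burke's output theorem for queues [20], [21].

Third, we show that the ECB can miss the entire first-order gain, and we obtain a single-letter capacity for covert communication over an unknown channel with feedback and unlimited key.

Secs. II and III give the notation and the model. Sec. IV introduces the matrix inequality, and Sec. V states the main theorem. The converse is proved in Sec. VI and achievability in Sec. VII. Sec. VIII contains consequences and a numerical example.

## II. Notation

We write $\mathbb D$ for relative entropy and $\chi_2$ for the chi-square divergence, so that $\mathbb D\le\chi_2$. For a probability mass function (PMF) $P$, let $Pf\triangleq\sum_aP(a)f(a)$. The point mass at $0$ is $\mathbf 1_0$. The Euclidean, $\ell_1$ and operator norms are $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|$, and $\preceq$ is the semidefinite order. Gradients are taken in the channel parameter, and $\partial_h\triangleq h\cdot\nabla$. We put $L\triangleq|\ln\alpha|$. Constants $C,c>0$ may change between lines and never depend on $\alpha$ or on the number of slots.

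We use the chain rule, convexity, data processing, and the Donsker–Varadhan inequality $\mathbb D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ [22].

## III. System Model

The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite, and $0\in\mathcal X$ is the innocent action. In slot $t$, Alice sends $X_t$ over a memoryless channel. She then observes $Y_t$, and Eve observes $Z_t$.

The changepoint $\Gamma\ge1$ satisfies $\mathbb P\{\Gamma>n\}=(1-\rho)^n=e^{-dn}$ for a fixed $\rho\in\,]0,1[$. For $t\le\Gamma$, the channel is a known $W_\circ(y,z|x)$. For $t>\Gamma$, it is $W_\omega(y,z|x)$, where $\omega$ belongs to a compact set $\Omega\subset\mathbb R^k$. Alice's marginals are $P^x_\circ,P^x_\omega$, and Eve's are $Q^x_\circ,Q^x_\omega$. We assume the following throughout.

- **(A1)** The map $\omega\mapsto W_\omega$ is smooth on an open set containing $\Omega$, and all the marginals above are strictly positive.
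- **(A2)** For some $c>0$ and all $\omega,\omega'\in\Omega$, $\ \sum_x\|P^x_\omega-P^x_{\omega'}\|_1\ge c|\omega-\omega'|$.

The converse does not use (A2). The "no free passive sensing" condition of [1], namely $P^0_\omega=P^0_\circ$, is allowed but not required. The information gained by action $x$ is
$$D_\omega(x)\triangleq\mathbb D(P^x_\omega\|P^x_\circ).$$

Alice has private randomness $U$, and her filtration is $\mathcal F_t\triangleq\sigma(U,X^t,Y^t)$. A policy $\Pi$ consists of $\mathcal F_{t-1}$-measurable actions $X_t$ and a stopping time $\tau$, with $X_t=0$ for $t>\tau$. This indexing of $\tau$ differs from [1] by one slot, which has no effect on our results. The policy cannot depend on $\omega$. Eve knows $\omega$ and $\Pi$.

We write $\mathbb P_\omega,\mathbb E_\omega$ for the resulting law, averaged over $\Gamma$, and $\mathbb E_\circ$ for expectation when the channel never changes.

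## IV. Covertness Constraint Analysis

Covertness is measured by
$$\mathrm{KL}_\omega(\Pi)\triangleq\mathbb D\big(\mathbb P^{\Pi}_{\omega,\boldsymbol Z}\,\big\|\,\mathbb P^{\rm idle}_{\omega,\boldsymbol Z}\big),$$
where $\boldsymbol Z$ is Eve's entire sequence and the idle policy always sends $0$.

Let $\beta_t$ be the conditional PMF of $X_t$ given $(X^{t-1},Y^{t-1})$. It does not depend on $\omega$ or $\Gamma$, since the channel factors cancel in Bayes' rule. Let $\theta_t\in\{\circ,\omega\}$ be the state in slot $t$. The surrogate of [1] extends to our action set as
$$\mathrm{ECB}_\omega(\Pi)\triangleq\mathbb E_\omega\sum_t\chi_2\Big(\sum_x\beta_t(x)Q^x_{\theta_t}\Big\|Q^0_{\theta_t}\Big).$$
As in [1], the chain rule and convexity give $\mathrm{KL}_\omega\le\mathrm{ECB}_\omega$. Likewise, if the channel is $W_\omega$ for $n$ slots and $X_t$ is drawn from a PMF $p_t$ determined by the past, then
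$$\mathbb D\big(\mathbb P_{Z^n}\|(Q^0_\omega)^{\otimes n}\big)\le\sum_{t=1}^n\mathbb E\,\chi_2\Big(\sum_xp_t(x)Q^x_\omega\Big\|Q^0_\omega\Big).\tag{1}$$

Call a PMF $p$ on $\mathcal X$ *mimicking at $\omega$* if $\sum_xp(x)Q^x_\omega=Q^0_\omega$. For such a pair $(\omega,p)$, let $\langle\cdot\rangle$ denote expectation under $p(x)W_\omega(y,z|x)$, and define
$$\ell(x,y)\triangleq\nabla\ln P^x_\omega(y),\qquad \zeta(z)\triangleq\frac{\sum_xp(x)\nabla(Q^x_\omega-Q^0_\omega)(z)}{Q^0_\omega(z)}.$$
Both have mean zero. The first is Alice's score. The second is Eve's score for the mismatch that appears when the parameter moves and $p$ does not. For $s:\mathcal Z\to\mathbb R$, let
$$\hat s(x,y)\triangleq\sum_z s(z)\,W_\omega(y,z|x)/P^x_\omega(y)$$
be Alice's estimate of $s(Z)$.

**Definition IV.1.** A mimicking PMF $p$ is *sustainable at $\omega$* if
$$\big\langle(\hat s+h\cdot\ell)^2\big\rangle\ \ge\ 2\,\big\langle s\;h\cdot\zeta\big\rangle\qquad\text{for all }s\in\mathbb R^{\mathcal Z},\ h\in\mathbb R^k.\tag{2}$$
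Let $\mathcal S(\omega)$ be the set of sustainable PMFs, and put
$$R(\omega)\triangleq\max_{p\in\mathcal S(\omega)}\sum_xp(x)D_\omega(x).\tag{3}$$

The right side of (2) equals $2\sum_xp(x)\partial_h(Q^x_\omega-Q^0_\omega)s$. Both sides are therefore linear in $p$ and quadratic in $(s,h)$, so (3) is a semidefinite program. The PMF $\mathbf 1_0$ is always sustainable. The graph of $\mathcal S$ is closed, so $R$ is upper semicontinuous.

The converse will produce (2). The policy will be built from its dual form.

**Lemma IV.2 (Duality).** *A mimicking $p$ is sustainable if and only if some $\psi:\mathcal X\times\mathcal Y\to\mathbb R^k$ satisfies*
$$\langle\psi\mid Z\rangle=\zeta(Z),\qquad\langle\psi\psi^{\mathsf T}\rangle\preceq\langle\psi\ell^{\mathsf T}+\ell\psi^{\mathsf T}\rangle.\tag{4}$$

*Proof.* With $\phi\triangleq\ell-\psi$, the second condition reads $\langle\phi\phi^{\mathsf T}\rangle\preceq\langle\ell\ell^{\mathsf T}\rangle$. If (4) holds, then $\langle s\zeta\rangle=\langle\hat s\psi\rangle$. The left side of (2) minus the right side is then
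$$\langle(\hat s+h\cdot\phi)^2\rangle+\langle(h\cdot\ell)^2\rangle-\langle(h\cdot\phi)^2\rangle\ge0.$$

Conversely, assume (2) and let $c(s)\triangleq\langle\hat s\ell\rangle-\langle s\zeta\rangle$. Rescaling $s$ in (2) gives
$$(h\cdot c(s))^2\le\langle\hat s^2\rangle\langle(h\cdot\ell)^2\rangle.\tag{5}$$
Thus $c(s)$ depends linearly on $\hat s$, viewed as an element of $L^2$. Hence $c(s)=\langle\hat s\phi\rangle$ for some $\phi$ whose coordinates lie in the subspace $\{\hat s:s\in\mathbb R^{\mathcal Z}\}$. Taking $\hat s=h\cdot\phi$ in (5) gives $\langle(h\cdot\phi)^2\rangle\le\langle(h\cdot\ell)^2\rangle$. Finally, $\psi\triangleq\ell-\phi$ satisfies $\langle s\psi\rangle=\langle\hat s\psi\rangle=\langle s\zeta\rangle$ for every $s$. ∎

The following is our nondegeneracy condition.

**Definition IV.3.** A point $\omega\in\Omega$ is *regular* if one of the following holds:

1. $\mathbf 1_0$ is the only mimicking PMF at $\omega$.
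2. Some mimicking PMF at $\omega$ has full support, and the matrix with columns $Q^x_v-Q^0_v$ has constant rank for $v$ near $\omega$.

Regularity can fail only if $Q^0_\omega$ lies on the boundary, within the simplex, of $\mathrm{conv}\{Q^x_\omega:x\ne0\}$. Indeed, the first condition holds outside this hull and the second holds in its interior.

## V. Alice's Policy as Optimization

The average detection delay and the probability of false alarm are
$$\mathrm{ADD}_\omega(\Pi)\triangleq\mathbb E_\omega(\tau-\Gamma)^+,\qquad\mathrm{PFA}(\Pi)\triangleq\mathbb P_\omega\{\tau<\Gamma\}=\mathbb E_\circ e^{-d\tau}.$$
The last equality holds because a false alarm involves only pre-change observations. Define
$$\mathrm{ADD}^\star_\omega(\alpha,\delta)\triangleq\inf\Big\{\mathrm{ADD}_\omega(\Pi):\ \mathrm{PFA}(\Pi)\le\alpha,\ \sup_{\omega'\in\Omega}\mathrm{KL}_{\omega'}(\Pi)\le\delta\Big\}.$$
A policy in this infimum may be tuned to be fast at $\omega$, but it must be covert for every channel in the family.

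**Theorem V.1 (Optimal First-Order Delay).** *Assume (A1) and (A2).*

*(a) Let $\omega$ be an interior point of $\Omega$. Along any sequence of policies with $\mathrm{PFA}\le\alpha\to0$ and $\sup_{\omega'}\mathrm{KL}_{\omega'}\to0$,*
$$\liminf\frac{\mathrm{ADD}_\omega}{|\ln\alpha|}\ge\frac1{d+R(\omega)}.$$

*(b) There are policies $\Pi_\alpha$ with $\mathrm{PFA}(\Pi_\alpha)\le\alpha$ and $\sup_{\omega'}\mathrm{KL}_{\omega'}(\Pi_\alpha)\to0$ such that, at every regular $\omega$,*
$$\limsup_{\alpha\to0}\frac{\mathrm{ADD}_\omega(\Pi_\alpha)}{|\ln\alpha|}\le\frac1{d+R(\omega)}.$$

*Consequently, at every regular interior point,*
$$\lim_{\delta\to0}\liminf_{\alpha\to0}\frac{\mathrm{ADD}^\star_\omega(\alpha,\delta)}{|\ln\alpha|}=\lim_{\delta\to0}\limsup_{\alpha\to0}\frac{\mathrm{ADD}^\star_\omega(\alpha,\delta)}{|\ln\alpha|}=\frac1{d+R(\omega)}.$$

**Remark V.2.** If Alice knew $\omega$, the maximum in (3) would run over all mimicking PMFs. The converse for that case is Lemma VI.1 with Step 2 of Lemma VI.2. Achievability follows from i.i.d. actions and the stopping rule of Sec. VII-D. Thus (2) describes exactly the cost of not knowing the channel.

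**Remark V.3.** The upper bound holds for every fixed $\delta>0$, while the lower bound matches it as $\delta\to0$. We do not determine the coefficient at a fixed positive budget, or the second-order term. Under the binary-action assumptions of [1], only $\mathbf 1_0$ is mimicking and $R=0$.

## VI. First-Order Converse

For a policy and a horizon $n$, put
$$\sigma\triangleq\min(\tau,n),\qquad I_t\triangleq\mathbb I\{\Gamma<t\le\sigma\},\qquad w(x)\triangleq\frac1n\mathbb E_\omega\sum_tI_t\,\mathbb I\{X_t=x\}.$$
Then $\mathrm{ADD}_\omega\ge n\|w\|_1$. The first lemma is a truncated form of [1, Lemma VI.1].

**Lemma VI.1 (Information Bound).** *If $\mathrm{PFA}\le\alpha$ and $n=\lceil L/d\rceil$, then*
$$n\sum_xw(x)\big(d+D_\omega(x)\big)\ge L-\ln2-d/\rho.$$

*Proof.* We have $\mathbb E_\circ e^{-d\sigma}\le\alpha+e^{-dn}\le2\alpha$. Compare the law of $(\Gamma,U,X^\sigma,Y^\sigma)$ under $\mathbb P_\omega$ with its law when $\Gamma$ has no effect on the channel. Their relative entropy is $n\sum_xw(x)D_\omega(x)$. By the Donsker–Varadhan inequality, it is at least $-d\,\mathbb E_\omega\sigma-\ln(2\alpha)$. Finally, $\mathbb E_\omega\sigma\le n\|w\|_1+1/\rho$. ∎

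**Lemma VI.2 (Learning Bottleneck).** *Let $\omega$ be interior. Consider a sequence of policies and horizons with $n\to\infty$, $\sup_{\omega'}\mathrm{KL}_{\omega'}\to0$ and $w\to w^\infty\ne0$. Then $w^\infty/\|w^\infty\|_1\in\mathcal S(\omega)$. The same holds if $\Gamma\equiv0$.*

*Proof.* Fix $h\in\mathbb R^k$, $\epsilon\in\,]0,1]$, and $s$ with $Q^0_\omega s=0$. Let $\omega'\triangleq\omega+\epsilon h/\sqrt n$, which lies in $\Omega$ for large $n$. Let $w'$ be the analogue of $w$ under $\mathbb P_{\omega'}$. Below, $o(1)$ refers to $n\to\infty$ at fixed $\epsilon$.

**Step 1: Covertness fixes two moments.** Let $S\triangleq n^{-1/2}\sum_{t\le n}s(Z_t)$. Under the idle policy at $\omega$ or $\omega'$, couple $S$ with the corresponding sum $S^\ast$ of i.i.d. post-change terms, so that
$$|S-S^\ast|^2\le C\min(\Gamma,\Gamma^2/n).$$
The variable $S^\ast$ has bounded mean and is sub-Gaussian by Hoeffding's inequality. Since $\Gamma$ has an exponential moment, $\mathbb E^{\rm idle}e^{cS^2}\le C$.

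For $f\in\{S,S^2\}$ and small $|\lambda|$, the Donsker–Varadhan inequality therefore gives
$$\lambda(\mathbb Ef-\mathbb E^{\rm idle}f)\le\mathrm{KL}+C\lambda^2.$$
Letting $n\to\infty$ and then $\lambda\to0$ from either side shows that the active and idle moments differ by $o(1)$. Thus
$$\mathbb E_\omega S=o(1),\quad\mathbb E_\omega S^2=Q^0_\omega s^2+o(1),\quad\mathbb E_{\omega'}S=\epsilon\,\partial_hQ^0_\omega s+o(1).\tag{6}$$

**Step 2: Removing the slots after stopping.** Define
$$T\triangleq n^{-1/2}\sum_tI_ts(Z_t),\qquad T'\triangleq n^{-1/2}\sum_{\max(\Gamma,\sigma)<t\le n}s(Z_t).$$
Then $|S-T-T'|\le C\Gamma/\sqrt n$. Alice is idle in every slot counted by $T'$, and whether a slot is counted is determined by $\Gamma$ and the past.

Under $\mathbb P_\omega$, the terms of $T'$ are therefore martingale differences, and they all follow the terms of $T$. Hence
$$\mathbb E_\omega T'=\mathbb E_\omega TT'=0,\qquad \mathbb E_\omega T'^2=(1-\|w\|_1)Q^0_\omega s^2+o(1).$$
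Similarly, $\mathbb E_{\omega'}T'=\epsilon(1-\|w'\|_1)\partial_hQ^0_\omega s+o(1)$. Subtracting from (6) gives
$$\mathbb E_\omega T=o(1),\quad\mathbb E_\omega T^2=\|w\|_1Q^0_\omega s^2+o(1),\quad\mathbb E_{\omega'}T=\epsilon\|w'\|_1\partial_hQ^0_\omega s+o(1).\tag{7}$$
Now $\mathbb E_\omega T=\sqrt n\sum_xw(x)Q^x_\omega s$, and $s$ is an arbitrary centered function. Therefore $p\triangleq w^\infty/\|w^\infty\|_1$ is mimicking.

**Step 3: Projecting onto Alice's observations.** Let $G\triangleq n^{-1/2}\sum_tI_t\hat s(X_t,Y_t)$, with $\hat s$ computed at $\omega$. Given $(\Gamma,U,X^n,Y^n)$, the $Z_t$ are independent, each with its conditional channel law given $(X_t,Y_t)$. Under $\mathbb P_\omega$, the conditional mean of $T$ is thus $G$. It follows that $\mathbb E_\omega G=o(1)$ and
$$\mathbb E_\omega G^2=\mathbb E_\omega T^2-\sum_xw(x)\big(Q^x_\omega s^2-P^x_\omega\hat s^2\big)=\|w^\infty\|_1\langle\hat s^2\rangle+o(1).\tag{8}$$
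Under $\mathbb P_{\omega'}$,
$$\mathbb E_{\omega'}(T-G)=\sqrt n\sum_xw'(x)\big(Q^x_{\omega'}s-P^x_{\omega'}\hat s\big).$$
Each bracket vanishes at $\omega'=\omega$. Expanding it and using (7), we obtain
$$\mathbb E_{\omega'}G=\epsilon\sum_xw'(x)\Big(P^x_\omega[\hat s\;h\cdot\ell]-\partial_h(Q^x_\omega-Q^0_\omega)s\Big)+o(1).\tag{9}$$

**Step 4: The estimation bound.** Let
$$\Lambda_t\triangleq\prod_{i\le t}\big(P^{X_i}_{\omega'}(Y_i)/P^{X_i}_\omega(Y_i)\big)^{I_i}.$$
Then $\Lambda_n$ is the likelihood ratio for $(\Gamma,U,X^\sigma,Y^\sigma)$, and
$$\mathbb E_\omega\Lambda_t^2-\mathbb E_\omega\Lambda_{t-1}^2=\mathbb E_\omega\big[\Lambda_{t-1}^2I_t\,\chi_2(P^{X_t}_{\omega'}\|P^{X_t}_\omega)\big].$$
Moreover, $\chi_2(P^x_{\omega'}\|P^x_\omega)=\epsilon^2n^{-1}\big(P^x_\omega(h\cdot\ell)^2+o(1)\big)$. Hence $\mathbb E_\omega\Lambda_t^2\le e^{C\epsilon^2}$.

By Cauchy–Schwarz, $\mathbb E_\omega|\Lambda_t-1|$ and $\mathbb E_\omega|\Lambda_t^2-1|$ are both at most $C\epsilon$, with $C$ independent of $\epsilon$. Therefore $\|w'-w\|_1\le C\epsilon$, and summing the increments gives
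$$\mathbb E_\omega(\Lambda_n-1)^2=\epsilon^2\|w^\infty\|_1\langle(h\cdot\ell)^2\rangle+O(\epsilon^3)+o(1).\tag{10}$$
Another application of Cauchy–Schwarz gives
$$(\mathbb E_{\omega'}G-\mathbb E_\omega G)^2\le\mathbb E_\omega G^2\;\mathbb E_\omega(\Lambda_n-1)^2.$$
Insert (8)–(10), let $n\to\infty$, divide by $\epsilon^2$, and let $\epsilon\to0$. The result is (5), which implies (2) for centered $s$. Adding a constant to $s$ adds its square to the left side of (2) and leaves the right side unchanged. Thus (2) holds for all $s$.

Every step remains valid when $\Gamma\equiv0$. ∎

*Proof of Theorem V.1(a).* Take $n=\lceil L/d\rceil$. Pass to a subsequence that attains the lower limit and along which $w\to w^\infty$. Lemma VI.1 gives $\sum_xw^\infty(x)(d+D_\omega(x))\ge d$, so $w^\infty\ne0$. Lemma VI.2 then gives $\|w^\infty\|_1(d+R(\omega))\ge d$. Since $\mathrm{ADD}_\omega\ge n\|w\|_1$, the claim follows. ∎

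The ECB imposes a stronger restriction: the mixture must be insensitive to the parameter.

**Proposition VI.3.** *If $\mathrm{KL}$ is replaced by $\mathrm{ECB}$ in Theorem V.1(a), the bound holds with the maximum in (3) restricted to mimicking PMFs for which $\zeta\equiv0$.*

*Proof.* Use the preceding subsequence, fix $z$ and $h$, and put $\omega'\triangleq\omega+h/\sqrt n$. For $v\in\{\omega,\omega'\}$, let
$$F_v\triangleq n^{-1/2}\sum_{\Gamma<t\le n}\sum_x\beta_t(x)(Q^x_v-Q^0_v)(z).$$
By Cauchy–Schwarz, $\mathbb E_vF_v^2\le\mathrm{ECB}_v\to0$. On $(\Gamma,X^n,Y^n)$, the ratio $d\mathbb P_\omega/d\mathbb P_{\omega'}$ has second moment at most $(1+C/n)^n$ under $\mathbb P_{\omega'}$. Hence $\mathbb E_\omega|F_{\omega'}|\to0$ as well. But
$$\mathbb E_\omega(F_{\omega'}-F_\omega)\to\sum_xw^\infty(x)\,\partial_h(Q^x_\omega-Q^0_\omega)(z).$$
This limit must vanish, so $\zeta\equiv0$. The rest of the proof is unchanged. ∎

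## VII. Achievability Scheme and Its First-Order Asymptotics

In Secs. VII-A to VII-C, the channel is $W_\omega$ in every slot. The changepoint returns in Sec. VII-D.

### A. Preliminaries and the Tracking Rule

**Selections.** Let $\omega_0$ satisfy the second condition of Definition IV.3, and let $p$ be a full-support mimicking PMF at $\omega_0$. A *selection through $p$* is a smooth map $v\mapsto p_v$ from $\mathbb R^k$ to full-support PMFs such that:

- $p_v=p$ at $v=\omega_0$ and outside a compact set;
- $p_v$ is mimicking at $v$ for all $v$ in an open neighborhood of $\omega_0$, called the *domain of validity*.

Selections exist with $\sup_v\|p_v-p\|_1$ arbitrarily small. Indeed, the orthogonal projection onto the kernel of a smooth constant-rank matrix is smooth. Project $p$, normalize, and interpolate back to $p$ with a bump function supported near $\omega_0$.

This construction shows that the second regularity condition is open. The first is open because it says that $Q^0_\omega$ lies outside a convex hull. The regular points therefore form a relatively open subset of $\Omega$.

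**Estimation.** Suppose that $T$ actions are drawn i.i.d. from a PMF $r$, and let $m\triangleq T\min_xr(x)$. Estimate $P^x_\omega(y)$ by the number of occurrences of $(x,y)$ divided by $Tr(x)$. Let $u\in\Omega$ minimize the $\ell_1$ distance between $(P^x_u)_x$ and these estimates.

By (A2), $|u-\omega|$ is at most a constant times the error of the estimates. Binomial moment bounds and Bernstein's inequality then give, uniformly on $\Omega$,
$$\mathbb E|u-\omega|^2\le\frac Cm,\qquad\mathbb E|u-\omega|^4\le\frac C{m^2}+\frac C{m^3},\qquad\mathbb P\{|u-\omega|\ge a\}\le Ce^{-c_am}\tag{11}$$
for each fixed $a>0$.

**Tracking.** Extend $v\mapsto P^x_v(y)$ to a smooth, compactly supported function on $\mathbb R^k$, unchanged near $\Omega$. The extension need not be a PMF elsewhere.

**Definition VII.1 (Tracking Rule).** Fix a selection, a function $\psi:\mathcal X\times\mathcal Y\to\mathbb R^k$, a $k\times k$ matrix $B$, a step size $\gamma\in\,]0,1]$ and an initial guess $u$. Put
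$$\bar\psi(v)\triangleq\sum_{x,y}p_v(x)P^x_v(y)\psi(x,y).$$
Using private independent standard Gaussian vectors $N_t$, Alice sets $v_0=u+\sqrt\gamma N_0$ and
$$X_t\sim p_{v_{t-1}},\qquad v_t=v_{t-1}+\gamma f_t,\qquad f_t\triangleq\psi(X_t,Y_t)-\bar\psi(v_{t-1})+BN_t.$$
Her error is $e_t\triangleq v_t-\omega$.

For a pair $(\omega,p)$ with $p$ mimicking, let $\tilde\psi\triangleq\psi-\langle\psi\rangle$ and define
$$\Psi\triangleq\langle\tilde\psi\tilde\psi^{\mathsf T}\rangle,\qquad A\triangleq\langle\tilde\psi\ell^{\mathsf T}\rangle,$$
$$\Theta\triangleq\Psi+BB^{\mathsf T}-A-A^{\mathsf T},\qquad\Delta(z)\triangleq\langle\tilde\psi\mid Z=z\rangle-\zeta(z),$$
$$\eta(\omega,p)\triangleq k\|\Theta\|+\big\langle|\Delta|^2+|\Delta||\zeta|\big\rangle.$$
For fixed $\psi$ and $B$, the defect $\eta$ is continuous in the pair. If $p^\ast\in\mathcal S(\omega_0)$, we can make $\eta(\omega_0,p^\ast)=0$. To do so, take $\psi$ from Lemma IV.2, which has mean zero, and take $B=(A+A^{\mathsf T}-\Psi)^{1/2}$ evaluated at $(\omega_0,p^\ast)$.

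### B. Relative Entropy Upper Bound via Time Reversal

The bound (1) charges order $|e_t|^2$ in each slot. The next lemma shows that this charge cancels when the defect vanishes.

**Lemma VII.2 (Hidden Tracking).** *Fix $\psi$, $B$ and the selection. For all sufficiently small $\gamma$, all $u$ and $n$, and all $\omega\in\Omega$ in the domain of validity,*
$$\mathbb D\big(\mathbb P_{Z^n}\|(Q^0_\omega)^{\otimes n}\big)\le\frac{|u-\omega|^2}{2\gamma}+\sum_{t=0}^{n-1}\mathbb E\Big[\eta(\omega,p_\omega)\big(|e_t|^2+\gamma\big)+C\big(|e_t|^3+\gamma^{3/2}\big)\Big].$$
*The constant $C$ does not depend on $\gamma,u,n,\omega$.*

*Proof.* Brackets refer to $\mu(x,y,z)\triangleq p_\omega(x)W_\omega(y,z|x)$, whose $Z$-marginal is $Q\triangleq Q^0_\omega$. Let $\pi(x)\triangleq\nabla\ln p_v(x)|_{v=\omega}$, and set
$$\xi\triangleq\tilde\psi+\pi,\qquad M\triangleq\langle\tilde\psi\pi^{\mathsf T}\rangle,\qquad F\triangleq\langle\pi\pi^{\mathsf T}\rangle.$$
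Differentiating the identity $\sum_xp_v(x)(Q^x_v-Q^0_v)=0$ and the definition of $\bar\psi$ gives
$$\langle\pi\mid Z\rangle=-\zeta,\qquad\langle\xi\mid Z\rangle=\Delta,\qquad\nabla\bar\psi(\omega)=A+M.\tag{12}$$

**Step 1: A backward reference law.** Let $\nu$ be the density of $\mathcal N(0,\gamma I)$, and define
$$K_t\triangleq\mathbb D\big(\mathbb P_{Z^t,e_t}\|Q^{\otimes t}\otimes\nu\big).$$
Then $K_0=|u-\omega|^2/(2\gamma)$, and $K_n$ bounds the divergence in the statement.

Consider one step. Write $e=e_{t-1}$ and $e'=e_t=e+\gamma f$, and drop the other time indices. For small $\gamma$ and fixed $(X,Y,N)$, the map $e\mapsto e'$ is the identity plus a smooth contraction. It is therefore a diffeomorphism, with Jacobian $I-\gamma\nabla\bar\psi(\omega+e)$.

Define a reference law for $(Z^t,e',X,Y,N)$ as follows. First draw $(Z^t,e')\sim Q^{\otimes t}\otimes\nu$. Given these, with $Z_t=z$, draw $N\sim\mathcal N(B^{\mathsf T}e',I)$. Independently, draw $(X,Y)$ from
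$$\mu(x,y|z)\exp\big(e'\cdot\xi(x,y)-\Phi_z(e')\big),\qquad\Phi_z(a)\triangleq\ln\langle \exp(a\cdot\xi)\mid Z=z\rangle.$$
Data processing and the change of variables give $K_t\le K_{t-1}+\mathbb E\mathcal L$, where
$$\begin{aligned}\mathcal L={}&\ln\frac{\nu(e)}{\nu(e')}+\ln\frac{p_{\omega+e}(X)}{p_\omega(X)}-e'\cdot\xi+\Phi_Z(e')\\&-e'\cdot BN+\tfrac12|B^{\mathsf T}e'|^2-\ln\det\big(I-\gamma\nabla\bar\psi(\omega+e)\big).\end{aligned}$$

**Step 2: Expansion.** We have $\ln(\nu(e)/\nu(e'))=e'\cdot f-\frac\gamma2|f|^2$ and
$$f-\xi-BN=-\big(\bar\psi(\omega+e)-\bar\psi(\omega)\big)-\pi(X).$$
Thus $\mathcal L$ is the sum of the six quantities inside the expectations below.

Write $\mathbb E_e$ for expectation given $e$, and $\simeq$ for equality up to $C(|e|^3+\gamma^{3/2})$. This error absorbs $\gamma|e|$ and $\gamma^2$. Given $e$, the triple $(X,Y,Z)$ has law $\mu\cdot(1+e\cdot\pi+O(|e|^2))$, and $N$ is an independent standard Gaussian vector. By (12),
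$$\Phi_z(a)=a\cdot\Delta(z)+\tfrac12\mathrm{Var}_\mu(a\cdot\xi\mid Z=z)+O(|a|^3).$$
Using (12) and $\langle\Delta\rangle=\langle\pi\rangle=0$, we obtain
$$\begin{aligned}
\mathbb E_e\big[-e'\cdot(\bar\psi(\omega+e)-\bar\psi(\omega))\big]&\simeq-e^{\mathsf T}(A+M)e,\\
\mathbb E_e\big[-\tfrac\gamma2|f|^2\big]&\simeq-\tfrac\gamma2\operatorname{tr}(\Psi+BB^{\mathsf T}),\\
\mathbb E_e\Big[\ln\frac{p_{\omega+e}(X)}{p_\omega(X)}-e'\cdot\pi(X)\Big]&\simeq-\tfrac12e^{\mathsf T}Fe-\gamma\operatorname{tr}M,\\
\mathbb E_e\big[\Phi_Z(e')\big]&\simeq-\langle(e\cdot\Delta)(e\cdot\zeta)\rangle+\gamma\langle\Delta\cdot(\Delta+\zeta)\rangle\\
&\qquad+\tfrac12e^{\mathsf T}(\Psi+2M+F)e-\tfrac12\langle(e\cdot\Delta)^2\rangle,\\
\mathbb E_e\big[\tfrac12|B^{\mathsf T}e'|^2\big]&\simeq\tfrac12e^{\mathsf T}BB^{\mathsf T}e,\\
\mathbb E_e\big[-\ln\det(I-\gamma\nabla\bar\psi(\omega+e))\big]&\simeq\gamma\operatorname{tr}(A+M).
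\end{aligned}$$
These estimates hold for all $e\in\mathbb R^k$, uniformly in $\omega$. The reason is that $\ln p_v$, $\bar\psi$ and $\Phi_z$ have uniformly bounded derivatives of orders one to three, and $f$ has bounded moments.

**Step 3: Cancellation.** When the six lines are added, $M$ and $F$ cancel, leaving
$$\mathbb E_e\mathcal L\simeq\tfrac12\big(e^{\mathsf T}\Theta e-\gamma\operatorname{tr}\Theta\big)-\langle(e\cdot\Delta)(e\cdot\zeta)\rangle-\tfrac12\langle(e\cdot\Delta)^2\rangle+\gamma\langle\Delta\cdot(\Delta+\zeta)\rangle.$$
The right side is at most $\eta(\omega,p_\omega)(|e|^2+\gamma)$. Summing over $t$ completes the proof. ∎

### C. A Local Probing Rule

Lemma VII.2 needs an accurate initial guess. Alice obtains one by raising her probing probability gradually.

**Lemma VII.3.** *Let $\omega_0$ be regular, $p^\ast\in\mathcal S(\omega_0)$ and $\kappa\in\,]0,1[$. There are a neighborhood $O$ of $\omega_0$ in $\Omega$ and, for all large $n$, an $n$-slot probing rule not depending on $\omega$ such that*
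$$\limsup_{n\to\infty}\ \sup_{\omega\in O}\ \mathbb D\big(\mathbb P_{Z^n}\|(Q^0_\omega)^{\otimes n}\big)\le\kappa.$$
*The PMFs $p_t$ from which the actions are drawn satisfy $n^{-1}\sum_t\|p_t-p^\ast\|_1\le\kappa$ on every sample path.*

*Proof.* Under the first regularity condition, $p^\ast=\mathbf 1_0$ and Alice stays idle. Otherwise, fix a selection $q_v$ through a full-support mimicking PMF $q$. Also fix $\psi,B$ with $\eta(\omega_0,p^\ast)=0$. Let $\epsilon\le\kappa/8$, to be chosen in Step 3, and set $\gamma\triangleq1/(\epsilon^3n)$.

**Step 1: The ramp.** Alice runs stages $j=0,\dots,J$, where $2^J\le\epsilon n<2^{J+1}$. Stage $j$ lasts $2^j$ slots, so the ramp takes fewer than $2\epsilon n$ slots. Starting from $u_0=\omega_0$, she draws the actions of stage $j$ i.i.d. from
$$(1-b_j)\mathbf 1_0+b_jq_{u_j},\qquad b_j\triangleq2^j/n.$$
She computes $u_{j+1}$ from that stage. By (11) and the boundedness of $\Omega$, we have $\mathbb E|u_j-\omega|^2\le Cn/4^j$ for $0\le j\le J+1$.

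For $\omega$ in the domain of validity of $q_v$, the PMF $q_\omega$ is mimicking. Eve's output PMF in stage $j$ thus differs from $Q^0_\omega$ by $O(b_j|u_j-\omega|)$. By (1), the stage costs at most
$$C\,2^jb_j^2\,n/4^j=C\,2^j/n.$$
The whole ramp therefore costs at most $C_0\epsilon$. By (11), its final estimate $u\triangleq u_{J+1}$ satisfies
$$\mathbb E|u-\omega|^2\le C_0\epsilon\gamma,\qquad\mathbb E|u-\omega|^4=O(\gamma^2).\tag{13}$$
Here $C_0$ does not depend on $\epsilon$.

**Step 2: Moments during tracking.** In the remaining slots, Alice tracks from $u$ with a selection $p_v$ chosen in Step 3. With $v=v_{t-1}$,
$$\mathbb E[f_t\mid e_{t-1}]=\sum_{x,y}p_v(x)\big(P^x_\omega-P^x_v\big)(y)\,\psi(x,y).$$
Hence $|\mathbb E[f_t\mid e_{t-1}]|\le C_1|e_{t-1}|$ and $\mathbb E[|f_t|^2\mid e_{t-1}]\le C_1$. The constant $C_1$ depends only on $\psi$, $B$ and the extension of $P_v$. It follows that
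$$\mathbb E|e_t|^2\le(1+2C_1\gamma)\mathbb E|e_{t-1}|^2+C_1\gamma^2.$$
Since $n\gamma=\epsilon^{-3}$, (13) gives $\mathbb E|e_t|^2\le C_2\gamma$ for $t\le n$. The constant $C_2$ depends on $\epsilon$ but not on the selection $p_v$.

Expanding the fourth power in the same way gives
$$\mathbb E|e_t|^4\le(1+C\gamma)\mathbb E|e_{t-1}|^4+C\gamma^3.$$
Thus $\mathbb E|e_t|^4=O(\gamma^2)$ and $\mathbb E|e_t|^3=O(\gamma^{3/2})$ at fixed $\epsilon$.

**Step 3: Choice of constants.** Given $u$, the tracking outputs are independent of the ramp outputs. By the chain rule, convexity and Lemma VII.2, the total relative entropy is at most
$$\tfrac32C_0\epsilon+\eta(\omega,p_\omega)\frac{C_2+1}{\epsilon^3}+O(n^{-1/2}).\tag{14}$$
We now choose the constants in order.

First choose $\epsilon$ so that the first term of (14) is at most $\kappa/2$. This fixes $C_2$.

Next take $p=(1-\lambda)p^\ast+\lambda q$, with $\lambda>0$ so small that $\|p-p^\ast\|_1<\kappa/4$ and $\eta(\omega_0,p)(C_2+1)<\kappa\epsilon^3/2$. Take a selection through $p$ with $\sup_v\|p_v-p^\ast\|_1\le\kappa/2$.

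Finally, by continuity, choose $O$ inside both domains of validity so that the second term of (14) is at most $\kappa/2$ on $O$.

This proves the first claim. The second follows from $n^{-1}\sum_t\|p_t-p^\ast\|_1\le4\epsilon+\kappa/2\le\kappa$. ∎

### D. The Proposed Policy and Its Asymptotics

*Proof of Theorem V.1(b).* Let $H\triangleq\max_{\omega,x,y}|\ln(P^x_\omega(y)/P^x_\circ(y))|$. Fix a compact set $\Omega'$ of regular points and $0<\kappa<\min\{1,d/(2H+2)\}$.

**Step 1: Construction.** At each $\omega_0\in\Omega'$, apply Lemma VII.3 to a maximizer of (3). By upper semicontinuity of $R$, we may shrink its neighborhood so that, throughout it,
$$R(\omega)\le R(\omega_0)+\kappa,\qquad\max_x\|P^x_\omega-P^x_{\omega_0}\|_1\le\kappa.$$
By compactness, finitely many open balls with centers $\omega_i$ and radii $r_i$ cover $\Omega'$, where the neighborhood $O_i$ of $\omega_i$ contains all points of $\Omega$ within distance $3r_i$. Put
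$$t_0\triangleq\lceil L^{3/4}\rceil,\qquad n_i\triangleq\Big\lceil\frac L{d+R(\omega_i)-(2H+1)\kappa}\Big\rceil.$$
Alice proceeds as follows.

1. She idles for $t_0$ slots.
2. For $t_0$ further slots, she draws pilot actions from $(1-L^{-1/2})\mathbf 1_0+L^{-1/2}\mathrm{Unif}(\mathcal X)$ and computes an estimate $\hat\omega$.
3. She selects the first $i$ with $|\hat\omega-\omega_i|<2r_i$, if there is one, and runs local rule $i$ for $n_i$ slots. Over these slots she computes
$$V\triangleq\sum_t\ln\frac{P^{X_t}_{\omega_i}(Y_t)}{P^{X_t}_\circ(Y_t)}.$$
4. At the end of these slots, she stops if $V+dn_i\ge L+\ln2$. Otherwise, or if no index was selected, she idles and stops at
$$\bar t\triangleq2t_0+\max_in_i+\lceil(L+\ln2)/d\rceil=O(L).$$

The local rule is never interrupted, so the stopping decision has no effect on Eve's observations.

**Step 2: False alarms.** Set $V=0$ if no index is selected. Then $\mathbb E_\circ e^V=1$. At an early stop, $e^{-d\tau}\le\frac\alpha2e^V$. At the deadline, $e^{-d\tau}\le\alpha/2$. Hence $\mathrm{PFA}\le\alpha$.

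**Step 3: Covertness.** By convexity, we may condition on $\Gamma$. Each slot costs at most a constant, so the event $\{\Gamma>t_0\}$ contributes $O(Le^{-dt_0})=o(1)$.

Suppose that $\Gamma\le t_0$. By (1), the pilot costs $O(t_0/L)=o(1)$. By (11), $|\hat\omega-\omega|<\min_ir_i$ except with probability $Ce^{-cL^{1/4}}$. The exceptional event again contributes $o(1)$. Outside it, any selected index satisfies $\omega\in O_i$.

Conditioning on the selected index and applying Lemma VII.3 gives
$$\sup_{\omega\in\Omega}\mathrm{KL}_\omega\le\kappa+o(1).$$

**Step 4: Delay.** Let $\omega\in\Omega'$. With probability $1-o(1)$, we have $\Gamma\le t_0$ and an index $i$ with $\omega\in O_i$ is selected. By Lemma VII.3, the conditional means of the increments of $V$ then sum to at least $n_i(R(\omega_i)-2H\kappa)$.

The increments are bounded, so Chebyshev's inequality for martingale differences gives
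$$V+dn_i\ge L+\kappa n_i/2\ge L+\ln 2$$
with probability $1-o(1)$. Since always $\tau\le\bar t=O(L)$, we obtain, uniformly on $\Omega'$,
$$\frac{\mathrm{ADD}_\omega}{L}\le\frac1{d+R(\omega)-(2H+2)\kappa}+o(1).$$

**Step 5: Diagonalization.** The regular set is relatively open, so it is an increasing union of compact sets $\Omega'_j$. For all large $j$, apply the construction with $\Omega'_j$ and $\kappa=1/j$. Choose $\alpha_j\downarrow0$ so that the error terms in Steps 3 and 4 are at most $1/j$ for $\alpha\le\alpha_j$. Using the $j$th policy for $\alpha_{j+1}<\alpha\le\alpha_j$ proves the claim. ∎

## VIII. Consequences and Numerical Results

### A. Two Special Cases

**Corollary VIII.1.** *Let $p$ be mimicking at $\omega$.*

*(a) Suppose that $Y$ and $Z$ are independent given $X$. Then $p$ is sustainable if and only if, for every $h\in\mathbb R^k$,*
$$\langle(h\cdot\ell)^2\rangle\ \ge\ \min\Big\{\sum_{x:p(x)>0}\frac{\dot p(x)^2}{p(x)}\ :\ \sum_x\dot p(x)Q^x_\omega+\sum_xp(x)\,\partial_h(Q^x_\omega-Q^0_\omega)=0\Big\}.$$
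*Here $\dot p$ vanishes outside the support of $p$, and $\min\emptyset=\infty$.*

*(b) Suppose that $Q^0_\omega$ does not depend on $\omega$, and that $Z$ is generated from $(X,Y)$ by a kernel that does not depend on $\omega$. Then $p$ is sustainable.*

*Proof.* In (a), $\hat s=Q^x_\omega s$ depends only on $x$ and is orthogonal to $\ell$. Thus (2) becomes
$$\langle(h\cdot\ell)^2\rangle\ge\sup_s\big\{2\langle s\;h\cdot\zeta\rangle-\langle\hat s^2\rangle\big\}.$$
By least-squares duality, the supremum is the minimum of $\langle\phi^2\rangle$ over functions $\phi(x)$ with $\langle\phi\mid Z\rangle=h\cdot\zeta$. Substitute $\dot p=-p\phi$.

In (b), the function $\psi=\ell$ satisfies (4). ∎

The left side in (a) is Alice's Fisher information per slot. The right side is the least Fisher information of a family of mixtures that remains mimicking to first order. In case (b), not knowing the channel costs nothing at first order.

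### B. Covert Communication over an Unknown Channel

Remove the changepoint and add a receiver Bob with a finite output alphabet. The joint channel is memoryless, and Bob's marginal $V_\omega(\cdot|x)$ is positive and continuous in $\omega$. Alice still observes $Y$ causally. She shares an unlimited secret key with Bob, and neither knows $\omega$.

A rate is achievable if the average error probability and $\mathbb D(\mathbb P_{Z^n}\|(Q^0_\omega)^{\otimes n})$ both vanish uniformly on $\Omega$. Write $I(p,V_\omega)$ for the mutual information of Bob's channel with input $p$.

**Theorem VIII.2.** *Assume (A1) and (A2), that $\Omega$ is the closure of its interior, and that every point is regular. The covert capacity is*
$$\inf_{\omega\in\Omega}\ \max_{p\in\mathcal S(\omega)}I(p,V_\omega).$$

*Proof.* Fix an interior $\omega$. By Fano's inequality, memorylessness and concavity, an achievable rate is at most $I(w,V_\omega)+o(1)$, where $w$ is the average input PMF. Lemma VI.2 with $\Gamma\equiv0$ and $\tau=n$ shows that every limit point of $w$ is sustainable. The inner maximum is upper semicontinuous, so the bound extends to boundary points.

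For achievability, use the cover and pilot of Sec. VII-D with $\Omega'=\Omega$ and $n$ in place of $L$. Base local rule $i$ on a PMF $p^\ast_i\in\mathcal S(\omega_i)$ that maximizes the mutual information, and call the maximum $I^\ast_i$. Choose the neighborhoods so that $V_\omega$ is within $\kappa$ of $V_{\omega_i}$ on $O_i$. Run the selected rule in all slots after the pilot.

The key supplies independent uniform variables $U_t(m)\in[0,1]$ for each message $m$. To send $m$, Alice generates $X_t\sim p_t$ as the quantile transform of $U_t(m)$. Eve's law is that of the probing rule, so her relative entropy is at most $\kappa+o(1)$.

For each pair $(i,m)$, Bob forms a word by applying the quantile transform of $p^\ast_i$ to the $U_t(m)$. He accepts $m$ if, for some $i$, the information density of this word and his output, computed for $(p^\ast_i,V_{\omega_i})$, exceeds $n(I^\ast_i-C\kappa)$.

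For the true pair, the word differs from $X_t$ with conditional probability at most $|\mathcal X|\,\|p_t-p^\ast_i\|_1$. The information densities are uniformly bounded. Hence, for a suitable $C$ independent of $\kappa$, the true message is accepted with probability tending to one.

The word of any other message is independent of Bob's output. By Markov's inequality, it passes test $i$ with probability at most $e^{-n(I^\ast_i-C\kappa)}$. A union bound over messages and the finitely many indices, followed by diagonalization as $\kappa\to0$, completes the proof. ∎

### C. An Example with a Sharp Threshold

Let $\mathcal X=\{0,1,2\}$, $\mathcal Z=\{-1,+1\}$ and $\Omega=[0.4,0.6]$. After the change, $Z$ has mean $0$, $1-\omega$ and $-\omega$ under actions $0$, $1$ and $2$, respectively. Before the change, its means are $0$, $\frac12$ and $-\frac12$.

Alice receives a bit that is independent of $Z$ given $X$. For an active probe after the change, its law is $\mathrm{Ber}(\frac12+a(\omega-\frac12))$, where $0<a\le2$. Otherwise its law is $\mathrm{Ber}(0.1)$. She also overhears $Z$ through an independent erasure channel that delivers it with probability $\lambda$. After symbols of probability zero are removed, (A1) and (A2) hold, every point is regular, and there is no free passive sensing.

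At $\omega=\frac12$, the mimicking PMFs are $(1-b,b/2,b/2)$ for $0\le b\le1$, and each active probe yields $D_\omega(x)=\ln(5/3)$. It suffices to check (5) for $s(z)=z$. With $j\triangleq a^2+\lambda/3$,
$$\langle\hat s^2\rangle=\lambda+\frac{b(1-\lambda)}4,\qquad\langle\ell^2\rangle=4bj,\qquad\langle\hat s\ell\rangle=-b\lambda,\qquad\langle s\zeta\rangle=-b.$$
Sustainability is therefore equivalent to
$$b(1-\lambda)(1-\lambda-j)\le4\lambda j.\tag{15}$$
Hence $R(\frac12)=b^\ast\ln(5/3)$, where $b^\ast$ is the largest solution of (15) in $[0,1]$. The table evaluates Theorem V.1 for $\rho=1/20$, the prior used in [1].

| Slope $a$ | Overhearing probability $\lambda$ | Probing fraction $b^\ast$ | Delay coefficient $1/(d+R)$ |
|---|---|---|---|
| $a<1$ | 0 | 0 | 19.50 |
| $a\ge1$ | 0 | 1 | 1.78 |
| 0.5 | 0.10 | 0.204 | 6.43 |
| 0.5 | 0.20 | 0.655 | 2.59 |
| 0.5 | 0.25 | 1 | 1.78 |

With a known channel, the coefficient would be $1.78$ in every row. Under a vanishing ECB, Proposition VI.3 makes it $19.50$ in every row, the same as for idling.

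The first two rows have the same pre-change channel and the same true post-change channel. They differ only in how well Alice can distinguish the true parameter from nearby ones. A probe supplies Fisher information $4a^2$, and the mixture $\mathrm{Ber}(\omega)$ of the two active actions carries Fisher information $4$. Alice keeps the full first-order gain when $4a^2\ge4$ and loses all of it otherwise.

## References

[1] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

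[5] M. Tahmasbi and M. R. Bloch, "Active covert sensing," in *Proc. IEEE ISIT*, 2020.

[6] M.-C. Chang and M. R. Bloch, "Covert sequential hypothesis testing," in *Proc. IEEE ITW*, 2021.

[7] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[8] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, 1971.

[9] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[10] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, 2024.

[11] S.-Y. Wang and M. R. Bloch, "Covert MIMO communications under variational distance constraint," arXiv:2102.11336.

[12] A. Bendary, A. Abdelaziz, and C. E. Koksal, "Achieving positive covert capacity over MIMO AWGN channels," arXiv:1910.13652.

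[13] M. Tahmasbi and M. R. Bloch, "A framework for covert and secret key expansion over quantum channels," arXiv:1811.05626.

[14] R. A. Chou, M. R. Bloch, and A. Yener, "Universal covertness for discrete memoryless sources," arXiv:1808.05612.

[15] M. J. Khojasteh, A. Khina, M. Franceschetti, and T. Javidi, "Learning-based attacks in cyber-physical systems," arXiv:1809.06023.

[16] R. Hu, B. Jin, and X. Yang, "The price of covertness: Dual-control navigation in uncertain flows under adversarial sensing," arXiv:2609.24225.

[17] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in discrete-time in presence of a covert adversary," arXiv:2601.20022.

[18] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, no. 4, 1951.

[19] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, no. 3, 1951.

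[20] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, no. 6, 1956.

[21] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[22] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
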